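\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\pr}{\operatorname{\mathsf P}}
\newcommand{\ex}{\operatorname{\mathsf E}}
\newcommand{\var}{\operatorname{\mathsf{Var}}}
\newcommand{\reals}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\title{A Wald-type consistency theorem with a sharp proportion of bad blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
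Block versions of Wald's consistency theorem require the maximal criterion of a block of $k$ observations to be integrable, so that almost every block must be controlled. We ask what proportion of the blocks may be left uncontrolled. Call a block bad if some parameter far from the target fits it nearly as well as the target. Suppose that, whatever the value of one of its members, a block of size $k$ is bad with probability at most $\lambda<1/e$. We show that a sample of size $n$ is then bad with probability at most $C\exp(-\delta n/k)$. The constants depend on $\lambda$ only, no compactness, moment or entropy condition is involved, and the statement is false for $\lambda=1/e$. In general, the probability of a bad sample is bounded from both sides in terms of the masses $\pi_k$ of the single observations that violate the hypothesis. It follows that $k\pi_k\to0$ is necessary and sufficient for the consistency in probability of all near-maximizers, and that the theorems of Spitzer and of Baum and Katz extend to arbitrary classes of functions. We apply the results to unrestricted likelihood estimation in two Fr\'echet regression models.
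\end{abstract}

\section{Introduction}

The consistency proof of \citet{Wald1949} requires local suprema of the objective function to have an integrable positive part. This fails in most models with an unknown scale, because one observation can be fitted perfectly. A classical remedy is to group the observations into blocks of a fixed size $k$ \citep{KW1956,Perlman1972}. \citet{RS2026} recently gave a version in which the block criterion is extended to a compactification of the parameter space. With blocks of $p+1$ observations, they proved the consistency of the unrestricted conditional maximum likelihood estimator (CMLE) in a Fr\'echet regression model with $p$ covariates.

These arguments bound the criterion of the sample by a sum of block maxima. They break down if a block has an infinite maximum with positive probability, however small. Yet it is often easy to show that \emph{most} blocks point to the right parameter. This paper asks whether that is enough, and how large the majority has to be.

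Call a block \emph{bad} if some parameter far from the target fits it nearly as well as the target does. A small proportion of bad blocks of size $k$ is not enough by itself, since larger samples will contain observations that a block rarely sees. We show that this is the only obstruction, and that it suffices to examine such observations one at a time. If
\begin{equation}\label{eq:intro}
 \pr\bigl[(z,Z_2,\dots,Z_k)\text{ is bad}\bigr]\le\tfrac13\qquad\text{for almost every }z,
\end{equation}
then a sample of size $n\ge k$ is bad with probability at most $Ce^{-\delta n/k}$, where $C$ and $\delta$ are numerical constants. Nothing is assumed about the size of the criterion on the bad blocks. The number $1/3$ can be replaced by $\lambda$ if and only if $\lambda<1/e$.

If \eqref{eq:intro} fails on a set of probability $\pi_k$, the probability of a bad sample is comparable to $\min(1,n\pi_n)$, up to an exponentially weighted sum over smaller sample sizes. This gives a necessary and sufficient condition for the conclusion of Wald's theorem. It also reduces the study of polynomially small error probabilities to estimates that need only hold with probability $2/3$.

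Earlier characterizations of the consistency of near-maximizers assume more structure, such as bounded losses \citep[Chapter~3]{Vapnik1998} or some form of domination \citep{Perlman1972,Zaman1991}. Tail bounds for suprema of empirical processes \citep{Talagrand1996,Adamczak2008,EL2008} involve an envelope and the expected supremum, both of which may be infinite here. A constant probability of success can also be amplified by taking a median of estimates from separate blocks \citep{NY1983}, but that changes the estimator. For a single function, the series criteria that we obtain belong to the theory of random walks \citep{Spitzer1956,BK1965,KM1996}. We know of no earlier version for arbitrary classes.

The number $1/e$ comes from the following inequality. If $Y_1,\dots,Y_r$ are independent and nonnegative, with expectations at most one, then
\begin{equation}\label{eq:feige}
 \pr[Y_1+\dots+Y_r<r+1]\ge1/e.
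\end{equation}
This was conjectured by \citet{Feige2006} and proved by \citet[Theorem~1.1]{Fu2026} and by \citet{NW2026}. Feige's own bound, $1/13$, gives our results for $\lambda<1/13$. The idea of applying such an inequality to the largest term of a positive sum is due to \citet{AHS2012}. The same circle of ideas gives minimum degree conditions for fractional matchings in hypergraphs \citep{AFHRRS2012,FJ2019,MS2026}, and these would give a version of our first theorem with constants depending on $k$. Our main task is to remove that dependence. This is what allows $k$ to be proportional to $n$, as the two-sided bounds and their consequences require.

Section~\ref{sec:framework} defines bad blocks and exceptional observations. Section~\ref{sec:main} contains the main inequalities in an abstract setting. Section~\ref{sec:consistency} characterizes consistency, Section~\ref{sec:frechet} treats Fr\'echet regression, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in Appendices~\ref{app:main}--\ref{app:frechet}.

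Throughout, $Z,Z_1,Z_2,\dots$ are iid with law $P$ on a measurable space $\cZ$. We write $u_n\asymp v_n$ if $u_n=O(v_n)$ and $v_n=O(u_n)$.

\section{Bad Blocks and Exceptional Observations}\label{sec:framework}

\subsection{Bad Blocks}

Let $\cF$ be a class of measurable functions $\cZ\to[-\infty,\infty)$.

\begin{definition}[Bad block]
A block $(z_1,\dots,z_k)\in\cZ^k$ is \emph{bad} if $\sum_{i=1}^kf(z_i)>0$ for some $f\in\cF$.
\end{definition}

Our only assumption on $\cF$ is that the bad blocks of each size form a measurable set. Let $B_n$ be the event that $(Z_1,\dots,Z_n)$ is bad, and put
\[
 b_n:=\pr[B_n],\qquad b_n^*:=\pr\Bigl[\bigcup_{n\le N\le2n}B_N\Bigr],\qquad T:=\sup\{n:B_n\text{ occurs}\},
\]
with $T=0$ if no $B_n$ occurs.

In M-estimation, we are given a metric space $(\Theta,d)$, measurable functions $m_\theta:\cZ\to[-\infty,\infty)$, and the criterion $M_n(\theta)=n^{-1}\sum_{i=1}^nm_\theta(Z_i)$. Fix a target set $\Theta_0\subseteq\Theta$ and a point $\theta_0\in\Theta_0$ such that $m_{\theta_0}$ is real-valued. The relevant classes are
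\begin{equation}\label{eq:class}
 \cF(\eps,\zeta):=\{m_\theta-m_{\theta_0}+\zeta:\ d(\theta,\Theta_0)>\eps\},\qquad\eps>0,\ \zeta\ge0.
\end{equation}
For such a class, $B_n$ is the event that $M_n(\theta)>M_n(\theta_0)-\zeta$ for some $\theta$ farther than $\eps$ from the target. We write $b_n(\eps,\zeta)$ for its probability, and similarly for the other quantities.

\subsection{Exceptional Observations}

A small value of $b_k$ says nothing about larger samples. If $\cF=\{f\}$, where $f(Z)=2/u$ with probability $u$ and $f(Z)=-1$ otherwise, then $b_k\le ku$ but $b_n\to1$. We therefore condition on one member of the block. Fix a level $\lambda\in(0,1)$.

\begin{definition}[Exceptional observation]
Let $q_k(z):=\pr[(z,Z_2,\dots,Z_k)\text{ is bad}]$. The point $z$ is \emph{exceptional at block size $k$} if $q_k(z)>\lambda$. We write
\[
 \cE_k:=\{z:q_k(z)>\lambda\},\qquad\pi_k:=P(\cE_k),\qquad\rho_k:=\min(1,k\pi_k).
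\]
\end{definition}

In classical situations, the sets $\cE_k$ behave like level sets of the envelope $F=\sup_{f\in\cF}f$. If $\sup_fn^{-1}\sum_{i\le n}f(Z_i)\le-c<0$ with probability tending to one, then $\cE_k\subseteq\{F>c(k-1)\}$ for large $k$. If all $f\in\cF$ are bounded below by $-K$, then $\cE_k\supseteq\{F>K(k-1)\}$. Unlike the envelope, the sets $\cE_k$ remain informative when the supremum over a block of any size can be infinite.

\section{From Blocks to Samples}\label{sec:main}

\subsection{The Threshold \texorpdfstring{$1/e$}{1/e}}

For $i,k\le N$, consider the subsets $I\subseteq\{1,\dots,N\}$ of size $k$ that contain $i$. Let $D^{(k)}_{i,N}$ be the proportion of them for which $(Z_l)_{l\in I}$ is bad. Call $i$ a \emph{leading index at time $N$} if there is an $f\in\cF$ with
\[
 \sum_{l=1}^Nf(Z_l)>0\qquad\text{and}\qquad f(Z_i)=\max_{l\le N}f(Z_l).
\]
A leading index exists exactly when $B_N$ occurs. The first lemma is deterministic.

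\begin{lemma}[Leading indices]\label{lem:leading}
If $i$ is a leading index at time $N$, then $D^{(k)}_{i,N}\ge1/e-5\sqrt{k/N}$ for all $k\le N$.
\end{lemma}

The second lemma compares $D^{(k)}_{i,N}$ with its conditional expectation $q_k(Z_i)$, for all $i$ at once. A plain union bound would cost a factor $n$, which the lemma avoids.

\begin{lemma}[Proportions of bad blocks]\label{lem:degrees}
For every $t\in(0,1)$ there are constants $C_0,\delta_0>0$, depending on $t$ only, with the following property. For $k\le n$ and measurable $E\subseteq\cZ$, the event
\[
 A(n,k,E):=\bigl\{Z_i\in E\text{ and }D^{(k)}_{i,N}>q_k(Z_i)+t\text{ for some }N\in[n,2n]\text{ and }i\le N\bigr\}
\]
has probability at most $C_0\min\{1,kP(E)\}\,e^{-\delta_0n/k}$.
\end{lemma}

\begin{theorem}\label{thm:threshold}
Let $0<\lambda<1/e$. There are constants $C,\delta>0$, depending on $\lambda$ only, such that the following holds for all $P$, all $\cF$ and all $k\le n$. With probability at least $1-Ce^{-\delta n/k}$, every leading index $i$ at every time $N\ge n$ satisfies $Z_i\in\cE_k$. In particular,
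\[
 b_n\le Ce^{-\delta n/k}+n\pi_k,
\]
and if $\pi_k=0$, then $\pr[T\ge n]\le Ce^{-\delta n/k}$.
\end{theorem}

Since the constants are universal, the class may change with $n$ and may have any dimension. The order $n/k$ of the exponent is optimal. Indeed, let $\cF=\{f\}$, with $f(Z)=-\infty$ with probability $1/K$ and $f(Z)=1$ otherwise. Then $b_n=(1-1/K)^n$, while $\cE_k$ is empty for $k\ge1+K\ln(1/\lambda)$. The range of $\lambda$ is optimal too.

\begin{proposition}[Sharpness]\label{prop:sharp}
If $\lambda>1/e$, there are a law $P$, a bounded function $f$ and a block size $k$ such that $\cF=\{f\}$ satisfies $\cE_k=\emptyset$ and $b_n\to1/2$. If $\lambda=1/e$, there are no constants $C,\delta>0$ for which Theorem~\ref{thm:threshold} holds.
\end{proposition}

\subsection{Two-Sided Bounds}

When exceptional observations exist at every block size, several block sizes can be combined. For $j\ge0$, put
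\[
 r_j:=\min\{\rho_k:2^j\le k<2^{j+1}\}.
\]

\begin{theorem}\label{thm:twosided}
Let $0<\lambda<1/e$. There are constants $C,\delta>0$, depending on $\lambda$ only, such that for all $P$, all $\cF$ and all $n$,
\begin{equation}\label{eq:twosided}
 \frac{\lambda^2}{4}\,\rho_n\le b_n\le b_n^*\le C\sum_{j\ge0:\,2^j\le n}r_j\exp(-\delta n/2^j).
\end{equation}
The first inequality holds for every $\lambda\in(0,1)$.
\end{theorem}

The sum puts almost all its weight on block sizes comparable to $n$. At the polynomial scale, the probability of a bad sample is thus governed by single observations, whatever the class.

\begin{corollary}\label{cor:limits}
Let $0<\lambda<1/e$.
\begin{enumerate}[label=(\roman*)]
\item $b_n\to0$ if and only if $n\pi_n\to0$.
\item Let $w_n\to0$ be positive and regularly varying. Then $b_n=O(w_n)$ if and only if $n\pi_n=O(w_n)$. If $n\pi_n\asymp w_n$, then $b_n\asymp w_n$.
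\item For $s\ge0$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\sum_nn^s\pi_n<\infty$;
\item $\sum_nn^{s-1}b_n<\infty$;
\item $T<\infty$ almost surely and, if $s>0$, also $\ex[T^s]<\infty$.
\end{enumerate}
\end{enumerate}
\end{corollary}

For a single function and $s=0$, the equivalence of (b) and (c) is Spitzer's test. Taking for $\cF$ the linear functionals that define a closed convex cone, we find that a random walk in a separable Banach space eventually stays in that cone, almost surely, if and only if $\sum_nn^{-1}\pr[\text{the walk is outside the cone at time }n]$ is finite.

\section{Consistency}\label{sec:consistency}

We return to the classes in \eqref{eq:class}. The following condition takes care of measurability. It holds if $\Theta$ is separable and $\theta\mapsto m_\theta(z)$ is continuous for each $z$.

\begin{condition}\label{cond:sep}
There is a countable set $\Theta'\subseteq\Theta$ such that, for all open $U\subseteq\Theta$, all $n$ and all $z_1,\dots,z_n$, the suprema of $\sum_{i=1}^nm_\theta(z_i)$ over $U$ and over $U\cap\Theta'$ agree.
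\end{condition}

\begin{theorem}\label{thm:consistency}
Assume Condition~\ref{cond:sep} and let $0<\lambda<1/e$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every estimator sequence with $M_n(\hat\theta_n)\ge M_n(\theta_0)-o_{\pr}(1)$ satisfies $d(\hat\theta_n,\Theta_0)\to0$ in probability.
\item For every $\eps>0$ there is a $\zeta>0$ such that $k\,\pi_k(\eps,\zeta)\to0$ as $k\to\infty$.
\end{enumerate}
The equivalence remains true if both convergences in (i) are almost sure and the requirement in (ii) is replaced by $\sum_k\pi_k(\eps,\zeta)<\infty$.
\end{theorem}

Statement (i) is the conclusion of Theorem~3.1 in \citet{RS2026} when that theorem is applied on a compactification. Statement (ii) involves neither a compactification nor an expectation of the objective function. When it holds, Theorem~\ref{thm:twosided} also gives the rate at which the error probability decreases.

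\section{Fr\'echet Regression}\label{sec:frechet}

Let $g(t)=t-e^t$, so that $g(t)\le-1$ and $g(t)\le-|t|$. With respect to $dy/y$, the Fr\'echet law with tail parameter $\alpha$ and scale $\sigma$ has log-density $\ln\alpha+g(\alpha(\ln\sigma-\ln y))$. In both models below, this is the objective function, $Z=(Y,X)$, and the target set consists of the true parameter.

\subsection{A Constant Tail Parameter}

In the model of \citet{RS2026}, the scale is $\exp(\beta^\top x)$ and $(\alpha,\beta)$ ranges over $(0,\infty)\times\reals^p$. Theorem~\ref{thm:threshold} turns their convergence in probability into an exponential bound, under the same assumption.

\begin{proposition}\label{prop:constant}
Suppose that this model holds and that the law of $X$ is not concentrated on a proper linear subspace of $\reals^p$. For every $\eps>0$ there are $\zeta,c,K>0$ such that $\pr[T(\eps,\zeta)\ge n]\le Ke^{-cn}$ for all $n$.
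\end{proposition}

\subsection{A Trend in the Tail Parameter}

Now let the scale be $e^\beta$ and the tail parameter be $\exp(a_0+a_1x)$, with $\theta=(a_0,a_1,\beta)$ ranging over $\reals^3$. Suppose that there is in fact no trend, and that the covariate is itself heavy-tailed.

\begin{proposition}\label{prop:trend}
Let the true parameter be $\theta_0=0$, and let $\pr[X>x]=x^{-\kappa}$ for $x\ge1$, where $\kappa>1$. For every $\eps>0$ there are $\zeta,K>0$ such that, for $n\ge2$,
\[
 e^{-1}n^{-\kappa}\le\pr\Bigl[\sup_{\theta\in\reals^3}M_n(\theta)=\infty\Bigr]\le b_n(\eps,\zeta)\le K\Bigl(\frac{\ln n}{n}\Bigr)^{\kappa}.
\]
For $s>0$, the moment $\ex[T(\eps,\zeta)^s]$ is finite if and only if $s<\kappa$.
\end{proposition}

Thus, in this correctly specified model, the probability that the unrestricted CMLE does not exist or misses the truth by more than $\eps$ is $n^{-\kappa+o(1)}$. The lower bound shows that Wald's integrability condition fails for every block size and every compactification: finitely many neighborhoods cover a compact space, so the condition would make the likelihood almost surely bounded. The upper bound is deduced from Theorem~\ref{thm:twosided} and from estimates that hold only with a fixed probability.

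\section{Conclusion}\label{sec:conclusion}

A block argument for consistency may leave any proportion $\lambda<1/e$ of the blocks uncontrolled, provided that this proportion is computed given one member of the block. The observations for which the proportion is exceeded determine whether near-maximizers are consistent and, at the polynomial scale, how often they fail.

The results have several limits. Like Wald's theorem, they concern all estimators that nearly match the criterion at $\theta_0$. Estimators that come closer to the maximum can be consistent under weaker conditions; compare \citet{Wang1985}. The bounds in \eqref{eq:twosided} need not match when $\pi_k$ decreases faster than every power, and our constants are too crude for numerical use. Finally, the proofs rely on the observations being iid, and we do not know what replaces them for time series or fixed designs.

\appendix

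\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We begin with two auxiliary results. The first compares sampling with and without replacement. The usual bound $r^2/N$ on the total variation distance is of no use when $r$ is proportional to $N$. We combine the antichain argument of \citet{Erdos1945} with a comparison of exchangeable groups, in the spirit of \citet{Peres2004}.

\begin{lemma}[Sampling without replacement]\label{lem:sampling}
Let $1\le r\le N$. Let $W$ and $W'$ be sums of $r$ uniform draws from a list of $N$ real numbers, without and with replacement, respectively. Then
\[
 \bigl|\pr[W>x]-\pr[W'>x]\bigr|\le4\sqrt{r/N},\qquad x\in\reals.
\]
\end{lemma}

\begin{proof}
Put $u=r/N$. We may assume that $u\le1/16$.

\emph{Step 1: interpolation.} Let $X_1,\dots,X_N$ be the list in uniformly random order. Independently, draw $r$ indices with replacement, and let $c_1\ge\dots\ge c_d\ge1$ be the multiplicities of the distinct indices drawn. For $j\ge1$, put
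\[
 e_j=\sum_{l\le d}(c_l-j)_+,\qquad W_j=\sum_{l\le d}\min(c_l,j)X_l+\sum_{d<l\le d+e_j}X_l.
\]
Then $W_1=X_1+\dots+X_r$ has the law of $W$, and $W_r=\sum_{l\le d}c_lX_l$ has the law of $W'$.

Let $h_j=\#\{l:c_l>j\}=e_j-e_{j+1}$ and $s=\#\{l:c_l=1\}$. Union bounds give
\begin{equation}\label{eq:collisions}
 \ex[h_j]\le N\binom r{j+1}N^{-j-1}\le\tfrac12ru^j,\qquad\ex[r-s]\le ru.
\end{equation}

\emph{Step 2: one stage.} Condition on the multiplicities, and suppose that $s\ge1$. We claim that
\begin{equation}\label{eq:stage}
 \pr\bigl[\1\{W_j>x\}\ne\1\{W_{j+1}>x\}\bigr]\le2\sqrt{h_j/s}.
\end{equation}
This is trivial if $h_j=0$. Otherwise, put $L=\lfloor s/h_j\rfloor$, $I_0=\{l:c_l>j\}$ and $I_0'=\{d+e_{j+1}+1,\dots,d+e_j\}$. Choose disjoint sets $I_1,\dots,I_L\subseteq\{l:c_l=1\}$ and disjoint sets $I_1',\dots,I_L'\subseteq\{r+1,\dots,N\}$, each of size $h_j$. This is possible because $N-r\ge s$. All $2L+2$ sets are disjoint and have the same size, so the variables
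\[
 \Delta_a=\sum_{l\in I_a}X_l-\sum_{l\in I_a'}X_l,\qquad a=0,\dots,L,
\]
are exchangeable. Moreover, $W_{j+1}=W_j+\Delta_0$. Let $Q$ be the number of $a\ge1$ with $|\Delta_a|\ge|\Delta_0|$.

For each $a\ge1$, independently and with probability $1/2$, exchange the entries of $X$ on $I_a$ with those on $I_a'$. This preserves the law of $X$ and the values of $\Delta_0$, of all $|\Delta_a|$ and of $Q$. Given the original $X$, the new value of $W_j$ is a constant plus $\sum_{a=1}^L\xi_a|\Delta_a|$, where the $\xi_a$ are independent and uniform on $\{0,1\}$.

The event in \eqref{eq:stage} requires this sum to lie in a given half-open interval of length $|\Delta_0|$. Fix the $\xi_a$ with $|\Delta_a|<|\Delta_0|$. The values of the other $Q$ coordinates that lead into the interval form an antichain in $\{0,1\}^Q$. By Sperner's theorem, their probability is at most
\[
 2^{-Q}\binom Q{\lfloor Q/2\rfloor}\le(Q+1)^{-1/2}.
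\]
By exchangeability,
\[
 \ex\bigl[(Q+1)^{-1/2}\bigr]\le\frac1{L+1}\sum_{l=1}^{L+1}l^{-1/2}\le\frac2{\sqrt{L+1}}\le2\sqrt{h_j/s}.
\]
This proves \eqref{eq:stage}.

\emph{Step 3: summation.} By \eqref{eq:collisions}, $\pr[s<r/2]\le2u$. On the complementary event we sum \eqref{eq:stage} over $j$. By Jensen's inequality, the difference in the statement is at most
\[
 2u+\sum_{j\ge1}2\sqrt{2\ex[h_j]/r}\le2u+\frac{2\sqrt u}{1-\sqrt u}\le4\sqrt u.\qedhere
\]
\end{proof}

The second result is a variant of the inequality of \citet{Hoeffding1963} for U-statistics that keeps the variance as a factor.

\begin{lemma}\label{lem:U}
Let $G$ be a symmetric kernel of degree $K$ with mean zero, $|G|\le2$ and variance $\sigma^2\le1$. Let $U_N$ be its U-statistic on $Z_1,\dots,Z_N$. If $0<\tau\le1$ and $L=\lfloor n/K\rfloor\ge4/\tau^2$, then
\[
 \pr\Bigl[\sup_{N\ge n}U_N>\tau\Bigr]\le2\sigma^2e^{-L\tau^2/4}.
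\]
\end{lemma}

\begin{proof}
Put $a=\tau/2$, $y=La^2\ge1$ and $\varphi(x)=e^{aLx}-1-aLx$. The function $\varphi$ is convex, nonnegative and increasing on $[0,\infty)$. Since $(U_N)$ is a reverse martingale, Doob's inequality bounds the probability by $\ex[\varphi(U_n)]/\varphi(\tau)$.

The variable $U_n$ is an average, over permutations of the sample, of means of $L$ independent copies of $G$. As $|aG|\le1$, we have $\ex[e^{aG}]\le1+a^2\sigma^2$. Jensen's inequality gives
\[
 \ex[\varphi(U_n)]\le(1+a^2\sigma^2)^L-1\le e^{y\sigma^2}-1\le\sigma^2e^y.
\]
Finally, $\varphi(\tau)=e^{2y}-1-2y\ge e^{2y}/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leading}]
Let $f$ be as in the definition of a leading index, and put $a_l=f(Z_l)$. These numbers are finite, their sum is positive, and $a_i>0$ is the largest. If $k=1$, then $D^{(1)}_{i,N}=1$. Otherwise let $r=k-1$, and let $W$ and $W'$ be as in Lemma~\ref{lem:sampling} for the list $a_1,\dots,a_N$.

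For a uniform index $J$, the variable $1-a_J/a_i$ is nonnegative and has mean at most one. Hence \eqref{eq:feige} gives $\pr[r-W'/a_i<r+1]\ge1/e$, that is, $\pr[W'>-a_i]\ge1/e$. By Lemma~\ref{lem:sampling},
\[
 \pr[a_i+W>0]\ge1/e-4\sqrt{r/N}.
\]
The index $i$ is among those drawn with probability $r/N$. Given that it is not, the indices drawn together with $i$ form a uniform $k$-subset containing $i$, and the corresponding block is bad if $a_i+W>0$. Thus $D^{(k)}_{i,N}\ge1/e-4\sqrt{r/N}-r/N$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degrees}]
Put $\tau=t/3$ and $A=A(n,k,E)$. We always have $\pr[A]\le\min\{1,2nP(E)\}$, which suffices if $n/k<16/\tau^2$. Assume therefore that $n/k\ge16/\tau^2$. Then
\[
 \Bigl\lfloor\frac{n-1}{2k}\Bigr\rfloor\ge\frac n{4k}\ge\frac4{\tau^2}.
\]
For kernels of degree $2k$ and sample sizes of at least $n-1$, the bound of Lemma~\ref{lem:U} is thus at most $2\sigma^2\omega$, where $\omega=\exp\{-\tau^2n/(16k)\}$.

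\emph{Step 1: a union bound.} Let $h$ be the indicator of the bad blocks of size $k$. For $z\in\cZ$ and $w\in\cZ^{2k}$, let $H(z;w)$ be the average of $h(z,w_I)$ over all $I\subseteq\{1,\dots,2k\}$ of size $k-1$. Then $D^{(k)}_{i,N}$ is the U-statistic with kernel $H(Z_i;\cdot)$ on the first $N-1$ terms of the sequence $(Z_l)_{l\ne i}$. Conditionally on $Z_i=z$, apply Lemma~\ref{lem:U} to $H(z;\cdot)-q_k(z)$. Summing over $i\le2n$ gives
\begin{equation}\label{eq:first}
 \pr[A]\le4nP(E)\,\omega.
\end{equation}

\emph{Step 2: the fluctuation specific to $z$ is small.} Put $\bar H(w)=\ex[H(Z;w)]$ and
\[
 G(z;w)=H(z;w)-\bar H(w)-q_k(z)+b_k.
\]
For fixed $z$, this is the centered version of a kernel with values in $[-1,1]$. So $|G|\le2$, and its variance $\sigma^2(z)$ is at most one. We claim that
\begin{equation}\label{eq:variance}
 \ex[\sigma^2(Z)]\le\frac1{4k}.
\end{equation}
Write the Hoeffding decomposition of $h$ as $h(z_1,\dots,z_k)=\sum_{S\subseteq\{1,\dots,k\}}\psi_{|S|}(z_S)$, where $\psi_d$ is symmetric and integrates to zero in each argument. Then $\psi_1=q_k-b_k$, and orthogonality gives
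\[
 \sum_{d=1}^k\binom kd\|\psi_d\|_2^2=\var[h]\le\frac14.
\]
A given set of size $d$ is contained in a proportion $\binom{k-1}d/\binom{2k}d\le2^{-d}$ of the sets $I$ of Step~1. Hence
\[
 G(z;w)=\sum_{d=1}^{k-1}\frac{\binom{k-1}d}{\binom{2k}d}\sum_{S\subseteq\{1,\dots,2k\},\,|S|=d}\psi_{d+1}(z,w_S).
\]
By orthogonality again,
\[
 \ex[\sigma^2(Z)]\le\sum_{d=1}^{k-1}2^{-d}\binom{k-1}d\|\psi_{d+1}\|_2^2
 =\frac1k\sum_{d=1}^{k-1}\frac{d+1}{2^d}\binom k{d+1}\|\psi_{d+1}\|_2^2.
\]
Since $d+1\le2^d$, this proves \eqref{eq:variance}.

\emph{Step 3: the common fluctuation.} The difference $D^{(k)}_{i,N}-q_k(Z_i)$ is the sum of the U-statistics with kernels $G(Z_i;\cdot)$ and $\bar H-b_k$, both computed without $Z_i$. The second differs by at most $2k/N\le\tau$ from the U-statistic $V_N$ of $\bar H-b_k$ on all $N$ observations, and $V_N$ does not depend on $i$.

On $A$, either $V_N>\tau$ for some $N\ge n$, or the first U-statistic exceeds $\tau$ for some $i\le2n$ and some $N\ge\max(n,i)$. Lemma~\ref{lem:U} and \eqref{eq:variance} yield
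\[
 \pr[A]\le2\omega+2n\cdot2\omega\ex[\sigma^2(Z)]\le(2+n/k)\,\omega.
\]
Together with \eqref{eq:first}, this gives $\pr[A]\le4(n/k)\,\omega\min\{1,kP(E)\}$. The lemma follows with $\delta_0=\tau^2/32$.
\end{proof}

In the next two proofs, we put $t=(1/e-\lambda)/2$ and $L_0=36/t^2$, and we use Lemma~\ref{lem:degrees} with this $t$. If $N\ge L_0k$, Lemma~\ref{lem:leading} gives $D^{(k)}_{i,N}>\lambda+t$ for every leading index $i$ at time $N$. For such $N$ and $i$, therefore,
\begin{equation}\label{eq:key}
 Z_i\notin\cE_k\quad\Longrightarrow\quad D^{(k)}_{i,N}>q_k(Z_i)+t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By enlarging $C$, we may assume that $n\ge L_0k$. By \eqref{eq:key}, the assertion on leading indices holds outside $\bigcup_{l\ge0}A(2^ln,k,\cZ)$. Since $n\ge k$, this union has probability at most
\[
 C_0\sum_{l\ge0}e^{-\delta_02^ln/k}\le C_0e^{-\delta_0n/k}\sum_{l\ge0}e^{-\delta_0(2^l-1)}.
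\]
The two consequences follow because a bad sample has a leading index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
\emph{Lower bound.} The projection of $\1_{B_n}-b_n$ on sums of functions of one observation is $\sum_{i\le n}(q_n(Z_i)-b_n)$. Hence $n\var[q_n(Z)]\le b_n$. If $b_n\le\lambda/2$, Chebyshev's inequality gives $n\pi_n\le4b_n/\lambda^2$. If $b_n>\lambda/2$, the bound is trivial.

\emph{Upper bound.} Choose $k_j\in[2^j,2^{j+1})$ with $\rho_{k_j}=r_j$. Then $k_0=1$ and $k_{j+1}<2^{j+2}\le4k_j$. Let $J$ be the largest $j\ge0$ with $2^{j+1}\le n/L_0$, or $J=0$ if there is none. In both cases, $k_J\le n$ and $n/2^J<4L_0$.

Suppose that $B_N$ occurs for some $N\in[n,2n]$, and let $i$ be a leading index at time $N$. Then $Z_i\in\cE_1$, because $f(Z_i)>0$ for some $f$. Hence either $Z_i\in\cE_{k_J}$, or $Z_i\in\cE_{k_j}\setminus\cE_{k_{j+1}}$ for some $j<J$. In the second case, \eqref{eq:key} shows that $A(n,k_{j+1},\cE_{k_j})$ occurs. By Lemma~\ref{lem:degrees},
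\begin{align*}
 b_n^*&\le\min(1,2n\pi_{k_J})+C_0\sum_{j<J}\min(1,k_{j+1}\pi_{k_j})\,e^{-\delta_0n/k_{j+1}}\\
 &\le8L_0r_J+4C_0\sum_{j<J}r_j\,e^{-\delta_0n/2^{j+2}}.
\end{align*}
As $n/2^J<4L_0$, this gives \eqref{eq:twosided} with $\delta=\delta_0/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $Z$ be Bernoulli with parameter $u$, let $k\ge2$, and put $f(z)=1-kz$. A block of size $k$ is bad only if all its members vanish, so $q_k\le(1-u)^{k-1}$.

If $\lambda>1/e$, take $u=1/k$ with $k$ so large that $(1-1/k)^{k-1}\le\lambda$. Then $\cE_k$ is empty and $\ex[f(Z)]=0$, so $b_n\to1/2$ by the central limit theorem.

If $\lambda=1/e$, take $u=1-e^{-1/(k-1)}$. Again $\cE_k$ is empty. For a fixed integer $L$, as $k\to\infty$,
\[
 b_{Lk}=\pr[\operatorname{Bin}(Lk,u)<L]\to\pr[\operatorname{Poisson}(L)<L].
\]
The limit tends to $1/2$ as $L\to\infty$, so it is not bounded by $Ce^{-\delta L}$.
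\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
If $b_n\to0$, the lower bound in \eqref{eq:twosided} gives $\rho_n\to0$, and hence
\begin{equation}\label{eq:eventually}
 n\pi_n=\rho_n\le4b_n/\lambda^2\qquad\text{for large }n.
\end{equation}
For $2^l\le n<2^{l+1}$, the upper bound gives
\begin{equation}\label{eq:convolution}
 b_n^*\le C\sum_{a=0}^lr_{l-a}\,e^{-\delta2^a}.
\end{equation}
Part~(i) follows from these two displays and dominated convergence. For part~(ii), use in addition Potter's bound $w_k\le K(n/k)^Kw_n$, valid for some $K$ and all $k\le n$.

We turn to part~(iii). Each of (a) and (b) implies $\sum_kk^{s-1}\rho_k<\infty$, and hence $\sum_j2^{js}r_j<\infty$. By \eqref{eq:convolution},
\[
 \sum_l2^{ls}\,b^*_{2^l}<\infty.
\]
This implies (b) and, by the Borel--Cantelli lemma, that $T<\infty$ almost surely. As $\pr[2^l\le T<2^{l+1}]\le b^*_{2^l}$, it implies (c). It also gives $b_n\to0$, so that (a) follows from (b) and \eqref{eq:eventually}. For $s>0$, (c) implies (b) because $b_n\le\pr[T\ge n]$.

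It remains to show that (c) implies (a) when $s=0$. Suppose that $\sum_n\pi_n=\infty$, and put $H_n=B_n\cap\{Z_n\in\cE_n\}$. Then $\lambda\pi_n\le\pr[H_n]\le\pi_n$, and $\pr[H_n\cap H_l]\le\pi_n\pi_l$ for $n\ne l$. With $S=\sum_{n=N}^{N'}\pi_n$, the second moment inequality gives
\[
 \pr[T\ge N]\ge\pr\Bigl[\bigcup_{n=N}^{N'}H_n\Bigr]\ge\frac{\lambda^2S^2}{S+S^2}\to\lambda^2,\qquad N'\to\infty.
\]
Hence $\pr[T=\infty]\ge\lambda^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:consistency}}\label{app:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
If $d(\hat\theta_n,\Theta_0)>\eps$ and $M_n(\hat\theta_n)>M_n(\theta_0)-\zeta$, then $B_n(\eps,\zeta)$ occurs. Sufficiency, in both modes of convergence, thus follows from Corollary~\ref{cor:limits}.

For necessity, fix $\eps$ and drop it from the notation. Enumerate $\Theta'$. Let $\tilde\theta_n(\zeta)$ be its first element with $d(\theta,\Theta_0)>\eps$ and $M_n(\theta)>M_n(\theta_0)-\zeta$, and let $\tilde\theta_n(\zeta)=\theta_0$ if there is none. This estimator is measurable and satisfies $M_n(\tilde\theta_n(\zeta))\ge M_n(\theta_0)-\zeta$. By Condition~\ref{cond:sep}, it is farther than $\eps$ from $\Theta_0$ exactly on $B_n(\zeta)$.

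\emph{Convergence in probability.} Assume (i). We first show that
\begin{equation}\label{eq:doublelimit}
 \lim_{\zeta\downarrow0}\limsup_{n\to\infty}b_n(\zeta)=0.
\end{equation}
Otherwise there are $c>0$ and $n_1<n_2<\cdots$ with $b_{n_j}(1/j)\ge c$. The estimator equal to $\tilde\theta_{n_j}(1/j)$ at $n=n_j$, and to $\theta_0$ at all other $n$, then contradicts (i).

By \eqref{eq:doublelimit} and monotonicity in $\zeta$, we have $b_n(0)\to0$, and there is a $\zeta>0$ with $b_n(2\zeta)\le\lambda/2$ for large $n$. Put $l=\lfloor k/2\rfloor$. If a block of size $k$ is bad for $\cF(\zeta)$, then its first $l$ members are bad for $\cF(0)$ or its last $k-l$ members are bad for $\cF(2\zeta)$. Indeed, otherwise $\sum_{i\le k}(m_\theta-m_{\theta_0})(z_i)\le-2\zeta(k-l)\le-\zeta k$ for every $\theta$ concerned. For large $k$, it follows that
\[
 \cE_k(\zeta)\subseteq\{z:q_l(z;0)>\lambda/2\},
\]
where $q_l(\cdot\,;0)$ refers to $\cF(0)$. The lower bound in \eqref{eq:twosided}, applied to $\cF(0)$ at level $\lambda/2$, shows that this set has probability $o(1/l)$. This proves (ii).

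\emph{Almost sure convergence.} Suppose that $\sum_k\pi_k(\zeta)=\infty$ for every $\zeta>0$. By Corollary~\ref{cor:limits}(iii) and the Hewitt--Savage law, $B_n(\zeta)$ occurs infinitely often, almost surely. We can therefore choose $n_1<n_2<\cdots$ such that $\bigcup_{n_j\le n<n_{j+1}}B_n(1/j)$ has probability at least $1/2$ for each $j$. Put $\hat\theta_n=\tilde\theta_n(1/j)$ for $n_j\le n<n_{j+1}$. Then $M_n(\hat\theta_n)\ge M_n(\theta_0)-o(1)$ surely, but $d(\hat\theta_n,\Theta_0)>\eps$ infinitely often with probability at least $1/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:frechet}}\label{app:frechet}

We take $\lambda=1/3$. In both models, the objective function at the true parameter is distributed as a constant plus $\ln V-V$, with $V$ standard exponential. Its moment generating function is therefore finite near zero. When the first member of a block of size $k$ is fixed, $M_{k-1}$ denotes the criterion of the other members.

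\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Use the coordinates $\theta=(\alpha,\alpha\beta)$, in which $m_\theta(z)$ is concave, and put $\mu=\ex[m_{\theta_0}(Z)]$. Choose $r>0$ such that the closed ball of radius $r$ around $\theta_0$ lies in the parameter space and, in the original coordinates, within distance $\eps$ of the truth.

Theorem~4.1 of \citet{RS2026} states that property (i) of our Theorem~\ref{thm:consistency} holds. Hence so does property (ii). By Corollary~\ref{cor:limits}(i) and the law of large numbers, there is a $\zeta>0$ such that, with probability tending to one,
\[
 \sup_{\|\theta-\theta_0\|=r}M_{k-1}(\theta)\le M_{k-1}(\theta_0)-4\zeta\qquad\text{and}\qquad M_{k-1}(\theta_0)\le\mu+\zeta.
\]
On this event, concavity gives $M_{k-1}(\theta)\le\mu+\zeta-4\zeta s$ whenever $s=\|\theta-\theta_0\|/r\ge1$. For every $z$, we have $m_\theta(z)\le\ln\alpha\le\|\theta_0\|+rs$. For large $k$, the sum over the block is thus at most
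\[
 (k-1)(\mu+\zeta-4\zeta s)+\|\theta_0\|+rs\le k(\mu-2\zeta),\qquad s\ge1.
\]
So the class $\{m_\theta-\mu+2\zeta:\|\theta-\theta_0\|>r\}$ has $\cE_k=\emptyset$ for some $k$.

If $B_N(\eps,\zeta)$ occurs, then either the sample is bad for this class, or $M_N(\theta_0)<\mu-\zeta$. Both events have exponentially small probability, by Theorem~\ref{thm:threshold} and Chernoff's bound. Summing over $N\ge n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trend}]
Write $\ell=\ln y$, $v=a_0+a_1x$ and $r=|a_0|+|a_1|$. The variable $\ln Y$ is standard Gumbel and independent of $X$. For $x\ge1$, we have $|v|\le rx$ and
\begin{equation}\label{eq:mbound}
 m_\theta(z)=v+g\bigl(e^v(\beta-\ell)\bigr)\le v-e^v|\beta-\ell|.
\end{equation}

\emph{Step 1: the lower bound.} Put $x_n=n^{1/\kappa}$. The $n$ events
\[
 \{X_i>nx_n\text{ and }X_l\le x_n\text{ for all }l\le n,\ l\ne i\},\qquad i\le n,
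\]
are disjoint, and each has probability $n^{-\kappa-1}(1-1/n)^{n-1}\ge n^{-\kappa-1}/e$. On the $i$th event, take $\beta=\ln Y_i$ and $a_0=-a_1x_n$, and let $a_1\to\infty$. The arguments of $g$ stay bounded, while the sum of the terms $v$ is $a_1(\sum_lX_l-nx_n)\to\infty$. So $M_n$ is unbounded. As $M_n$ is bounded on bounded sets, unboundedness implies $B_n(\eps,\zeta)$.

\emph{Step 2: a typical sample.} We claim that there is a $\zeta>0$ such that, with probability tending to one,
\begin{equation}\label{eq:bulk}
 M_{k-1}(\theta)-M_{k-1}(0)\le-4\zeta(1+r)\qquad\text{for all }\|\theta\|>\eps.
\end{equation}
Let $c_0>0$ be the minimum of $\ex|a_0+a_1X|$ over $r=1$, and put $s=c_0/(16\ex[X])$. The Gumbel density is bounded by one, so $\ex[X\1\{|\beta-\ln Y|<s\}]\le c_0/8$ for all $\beta$. With $K_1=\sup_{v\ge0}(2v-se^v)_+$, inequality \eqref{eq:mbound} gives
\[
 m_\theta(z)\le K_1-|v|+2rx\,\1\{|\beta-\ell|<s\}.
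\]
The law of large numbers holds uniformly for $|a_0+a_1X|$ over $r=1$, by Lipschitz continuity. It holds uniformly for $X\1\{|\beta-\ln Y|<s\}$ over $\beta$, by the Glivenko--Cantelli theorem with the integrable weight $X$. Almost surely, for large $k$, we thus have $M_{k-1}(\theta)\le K_1-c_0r/2$ for all $\theta$. Since $M_{k-1}(0)$ converges, this proves \eqref{eq:bulk} on $\{r>r_0\}$, for some $r_0$ and every $\zeta\le c_0/16$.

On the compact set $\{r\le r_0,\ \beta\in[-\infty,\infty],\ \|\theta\|\ge\eps\}$, put $m_\theta=-\infty$ for $\beta=\pm\infty$. There the objective function is upper-semicontinuous and at most $r_0x$. By identifiability and Jensen's inequality, its expectation at each point is smaller than $\ex[m_0(Z)]$. By monotone convergence, the same is true for its supremum over a small neighborhood of each point. A finite cover and the law of large numbers now give \eqref{eq:bulk} on this set, for $\zeta$ small enough.

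\emph{Step 3: two large covariates.} Choose $u>0$ so small that, for large $k$, with probability at least $5/6$, the observations $Z_2,\dots,Z_k$ include two with $X\ge uk^{1/\kappa}$, one having $\ln Y>1$ and the other $\ln Y<-1$. This is possible because the two counts are asymptotically Poisson, with means proportional to $u^{-\kappa}$. Every $\beta$ is at distance at least one from one of these two values of $\ln Y$.

Put $w=ua_1k^{1/\kappa}$. By \eqref{eq:mbound} and the law of large numbers, there is a constant $K_2$ such that, for large $k$ and with probability at least $2/3$, both \eqref{eq:bulk} and
\begin{equation}\label{eq:penalty}
 (k-1)\bigl(M_{k-1}(\theta)-M_{k-1}(0)\bigr)\le K_2k(1+r)-e^{a_0+w}\qquad\text{whenever }a_1>0
\end{equation}
hold. We work on this event.

\emph{Step 4: the fixed observation.} Let $z=(y,x)$ satisfy
\begin{equation}\label{eq:regular}
 1\le x\le\frac{u\zeta}8\,\frac{k^{1+1/\kappa}}{\ln k}\qquad\text{and}\qquad m_0(z)\ge-\zeta k.
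\end{equation}
By \eqref{eq:mbound},
\[
 m_\theta(z)-m_0(z)\le r+\frac{\zeta k\,w_+}{8\ln k}+\zeta k.
\]
Let $\|\theta\|>\eps$, and let $S$ be the sum of $m_\theta-m_0$ over the block $(z,Z_2,\dots,Z_k)$. We show that $S\le-\zeta k$ for large $k$, uniformly in $\theta$ and $z$.

If $w\le2|a_0|+8\ln k$, the middle term in the last display is at most $\zeta k(1+r)$. Then \eqref{eq:bulk} gives
\[
 S\le(1+r)\{-4\zeta(k-1)+1+2\zeta k\}\le-\zeta k.
\]
If $w>2|a_0|+8\ln k$, then $a_1>0$, we have $1+r\le2w$ for large $k$, and
\[
 e^{a_0+w}\ge e^{w/2}\ge k^2e^{w/4}\ge k^2w/4.
\]
Now \eqref{eq:penalty} gives $S\le K_3kw-k^2w/4\le-\zeta k$, for a constant $K_3$.

\emph{Step 5: conclusion.} By Step~4, for large $k$, no $z$ satisfying \eqref{eq:regular} is exceptional for $\cF(\eps,\zeta)$. The second requirement in \eqref{eq:regular} fails with exponentially small probability, and the first with probability $O((\ln k)^\kappa k^{-\kappa-1})$. Hence $k\pi_k=O((\ln k/k)^\kappa)$. The upper bound follows from Corollary~\ref{cor:limits}(ii). The statement on $T$ follows from the two bounds on $b_n$ and Corollary~\ref{cor:limits}(iii).
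\end{proof}

\end{document}
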